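# Sharp limits on the clustering error of an early-stopped MM algorithm for two-component mixtures with a common kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levine (2025) proposed a monotone MM algorithm for nonparametric mixtures with dependent coordinates and applied it to clustering. We ask how small its error can be made by the choice of bandwidth and stopping time. We treat two components smoothed by the same even kernel, a start from a softened partition, and bandwidths with $h\to0$ and $nh^{d+2}/\log n\to\infty$. For smooth positive mixture densities whose score grows at most linearly, an arcsine transform of the weights follows a linear diffusion, uniformly over all iterations. Letting $n\to\infty$ first, we compare the error with the Bayes error $B$ in two regimes.

For distant clusters of Gaussian type and a start that separates their centres, the error settles for an exponentially long time at $(R+o(1))B$, with an explicit $R\in[1,2)$. If the narrower cluster is heavier and the start favours it, no stopping rule does better, and $R$ can be arbitrarily close to $2$. For a heavier spherical normal cluster that shrinks to a point, with a start containing a slowly shrinking ball around it, the error is at least $B^{1/2+o(1)}$ in the plane and $(2^{d/(d-2)}+o(1))B$ for $d\ge3$. These bounds are attained.

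## 1 Introduction

Let $X_1,\dots,X_n\in\mathbb R^d$ be independent observations with density
$$g=\lambda_1f_1+\lambda_2f_2,\qquad \lambda_j>0,\quad\lambda_1+\lambda_2=1,\tag{1}$$
and put $p_j=\lambda_jf_j$. The task is to decide which component produced each observation. No method has an expected error rate below the Bayes error $B=\int\min(p_1,p_2)$.

When the coordinates are independent within components, (1) can be fitted by the smoothed likelihood method of [2], for which rates were obtained in [3]. In [4], independence was replaced by a copula, at the price of monotonicity. Levine [1] restored monotonicity by smoothing the joint component densities. The theory in [1] concerns optimization: the objective decreases, and a subsequence of the iterates converges. The experiments suggest more. From a $k$-means start, the algorithm clusters the iris data better than a Gaussian mixture does. One may therefore hope for a guarantee that, with enough data and suitable tuning, its error approaches $B$.

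The closest earlier results concern linear methods. Repeated kernel averaging approximates a Langevin diffusion [5, 6], and stopping it before equilibrium is the idea behind [7, 8]. Guarantees for spectral clustering of nonparametric mixtures appear in [9, 10]. They are stated in terms of overlap and coupling parameters and do not give the ratio of the error to $B$. For anisotropic Gaussian mixtures, a parametric algorithm attains the optimal error exponent [11]. We know of no earlier bound on the clustering error of the algorithm of [1].

Our contribution is to find the best attainable error in two regimes. We study the general algorithm of [1] with two components, a common even kernel and initial weights bounded away from $0$ and $1$. The sample size tends to infinity before any other limit is taken.

* For distant clusters of Gaussian type, any start that separates the centres leads to an error of $(R(\alpha)+o(1))B$. Here $\alpha$ measures the relative steepness of the clusters where they meet, and $1\le R(\alpha)<2$. If the steeper cluster is heavier and the start favours it, no stopping time or admissible bandwidth improves the constant. Its supremum is $2$ (Theorem 4.1).
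* When the heavier cluster is a shrinking spherical normal and the start contains a slowly shrinking ball around it, the loss is larger. In the plane the error is at least $B^{1/2+o(1)}$. For $d\geq3$ the loss is a factor of at least $2^{d/(d-2)}$. Both bounds are sharp (Theorem 5.1).

These lower bounds concern this algorithm, not all clustering methods. They hold even if the true mixture is known to whoever tunes it.

Section 2 describes the algorithm. Section 3 derives its diffusion limit. Sections 4 and 5 treat the two regimes, and Section 6 concludes.

## 2 Algorithm

### 2.1 The iteration and its error

Throughout, $c$ and $C$ denote positive constants that may change from line to line. Let $K$ be an even Lipschitz probability density with identity covariance, such that $K(v)+|\nabla K(v)|\le Ce^{-c|v|}$. Put
$$K_h(v)=h^{-d}K(v/h),\qquad \mathcal Nf(x)=\exp\int K_h(x-y)\log f(y)\,dy,$$
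with $0\log0=0$. Given weights $w_1^{(t)}=w^{(t)}$ and $w_2^{(t)}=1-w^{(t)}$ at the observations, one iteration is
$$\lambda_j^{(t+1)}=\frac1n\sum_iw_j^{(t)}(X_i),\qquad f_j^{(t+1)}(y)=\frac{\sum_iK_h(y-X_i)w_j^{(t)}(X_i)}{n\lambda_j^{(t+1)}},$$
$$w_j^{(t+1)}=\frac{\lambda_j^{(t+1)}\mathcal Nf_j^{(t+1)}}{\sum_k\lambda_k^{(t+1)}\mathcal Nf_k^{(t+1)}}.\tag{2}$$

**Remark 1.** This is the update of [1, Lemma 2.1] on $\mathbb R^d$, with equal kernels and the empirical distribution in place of $g$. The implementation in [1] uses a separate kernel for each component and inserts the updated proportions into the density step. We make no claim about those variants.

The following assumptions are in force throughout.

**(G)** The density $g$ is smooth and positive, and $|\nabla\log g(x)|\le C(1+|x|)$.

**(H)** The bandwidth ranges over $[\underline h_n,\overline h_n]$, where $\overline h_n\to0$ and $n\underline h_n^{d+2}/\log n\to\infty$. This allows the plug-in order $n^{-1/(d+4)}$.

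**(I)** The initial weights may depend on the observations and lie in $[\varepsilon,1-\varepsilon]$ for a fixed $\varepsilon\in(0,1/2)$. There is a function $w_0$ with values in this interval, continuous on an open set $O$ of full measure, such that almost surely $\max_{X_i\in Q}|w^{(0)}(X_i)-w_0(X_i)|\to0$ for every compact $Q\subset O$.

We say that the algorithm *starts from $A$* if $\partial A$ is a null set and $w_0$ equals $1-\varepsilon$ on $A$ and $\varepsilon$ elsewhere. A softened $k$-means partition whose centres converge to distinct limits is an example.

Observation $i$ is assigned to cluster 1 when $w^{(t)}(X_i)>1/2$. Let $w^*=p_1/g$ be the true posterior weight. Given the observations, the expected proportion misclassified is
$$E_n(t,h)=\frac1n\sum_i\Big[(1-w^*(X_i))\mathbf 1\{w^{(t)}(X_i)>\tfrac12\}+w^*(X_i)\mathbf 1\{w^{(t)}(X_i)\le\tfrac12\}\Big].$$
We write $E^*$ for any limit point, as $n\to\infty$, of $\inf_{t\ge0,\,h}E_n(t,h)$. Statements about these limits hold almost surely, with deterministic $o(1)$ terms. A lower bound on $E^*$ applies to every choice of $(t,h)$ made without the hidden labels.

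### 2.2 Two monotonicity properties

Let $\Lambda(w)=\log\{w/(1-w)\}$ and
$$\mathcal S_nw(y)=\frac{\sum_iK_h(y-X_i)w(X_i)}{\sum_iK_h(y-X_i)}.$$

**Lemma 2.1.** *The iteration (2) is $w^{(t+1)}=\mathcal T_nw^{(t)}$, where*
$$\Lambda(\mathcal T_nw(X_i))=\int K_h(X_i-y)\,\Lambda(\mathcal S_nw(y))\,dy.\tag{3}$$
*The map $\mathcal T_n$ preserves order and fixes constants. Moreover, $\sum_i\log w_j^{(t)}(X_i)$ is nondecreasing in $t$ for $j=1,2$.*

*Proof.* Since $\lambda\mathcal Nf=\mathcal N(\lambda f)$, taking the logarithm of $w_1^{(t+1)}/w_2^{(t+1)}$ gives (3). The next two assertions follow from (3). Both $\log\Lambda^{-1}$ and $\log$ are concave, so Jensen's inequality gives
$$\log\mathcal T_nw(X_i)\ge\int K_h(X_i-y)\,\mathcal S_n(\log w)(y)\,dy.$$
As $K$ is even, the right sides sum to $\sum_i\log w(X_i)$. The same argument applies to $1-w$. ∎

In particular, all weights remain in $[\varepsilon,1-\varepsilon]$.

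## 3 Convergence of the weights generated by the algorithm

Let $W$ be a Brownian motion, and let $\xi$ solve
$$d\xi_s=\nabla\log g(\xi_s)\,ds+\sqrt2\,dW_s.$$
Its generator is $\mathcal G=\Delta+\nabla\log g\cdot\nabla$, and we write $P_s\psi(x)=\mathbb E_x\psi(\xi_s)$. Under (G), this diffusion does not explode and converges to $g$ in total variation from every starting point [12, Theorem 2.1]. It has transition densities, and $P_s$ is self-adjoint on $L^2(g)$ with Dirichlet form $\int|\nabla\psi|^2g$.

Define
$$\Theta(w)=\frac2\pi\arcsin\sqrt w,\qquad \theta^{(t)}=\Theta(w^{(t)}),\qquad\theta_0=\Theta(w_0).$$

**Theorem 3.1.** *Under (G), (H) and (I), almost surely*
$$\sup_h\ \sup_{t\ge0}\ \frac1n\sum_{i=1}^n\big|\theta^{(t)}(X_i)-P_{th^2}\theta_0(X_i)\big|\longrightarrow0.$$

**Remark 2.** Since $P_s\theta_0$ tends to a constant, the algorithm eventually forgets the clusters. Its performance is therefore a question about stopping.

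The proof uses the comparison method for monotone schemes [13]. We first expand a single step. The bandwidth condition is the one familiar from graph Laplacians [6].

**Lemma 3.2.** *Let $w(s,x)$ be smooth on $[0,S]\times\mathbb R^d$, take values in $(0,1)$, and be constant for $x$ outside a ball. Let $D$ be a ball. Almost surely, uniformly in $s$, $h$ and $X_i\in D$,*
$$\Theta(\mathcal T_nw)(X_i)=\Theta(w)(X_i)+h^2\mathcal G[\Theta(w)](X_i)+o(h^2).$$

*Proof.* For $y$ within distance one of $D$, put
$$Z_i=K_h(y-X_i)\{w(s,X_i)-w(s,y)\}.$$
Then $|Z_i|\le Ch^{1-d}$ and $\mathbb EZ_i^2\le Ch^{2-d}$. Taylor expansion and the exponential decay of $K$ give
$$\mathbb EZ_i=h^2\big(\tfrac12g\Delta w+\nabla g\cdot\nabla w\big)(y)+o(h^2).$$
By Bernstein's inequality, the average of the $Z_i$ differs from its mean by more than $\eta h^2$ with probability at most $2\exp(-c_\eta nh^{d+2})$. By (H), this decays faster than any power of $n$.

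The variables $h^{-2}Z_i$ are Lipschitz in $(s,y,h)$ with a constant polynomial in $n$. A net of polynomial size and the Borel–Cantelli lemma therefore make the approximation uniform. The same argument gives $n^{-1}\sum_iK_h(y-X_i)\to g(y)$ uniformly. Hence
$$\mathcal S_nw=w+h^2\big(\tfrac12\Delta w+\nabla\log g\cdot\nabla w\big)+o(h^2).$$

Insert this into (3). The region $|y-X_i|>1$ contributes $o(h^2)$, because $\Lambda(\mathcal S_nw)$ is bounded. A second Taylor expansion gives
$$\mathcal T_nw=w+h^2\Big(\mathcal Gw+\frac{\Lambda''(w)}{2\Lambda'(w)}|\nabla w|^2\Big)+o(h^2).$$
Finally, $\Theta'=\sqrt{\Lambda'}/\pi$, so $\Theta''/\Theta'=\Lambda''/(2\Lambda')$. The chain rule finishes the proof. ∎

*Proof of Theorem 3.1.* For $x\in O$, the map $s\mapsto P_s\theta_0(x)$ is continuous on the compact interval $[0,\infty]$. Thus the strong law holds uniformly in $s$ for the bounded functions averaged below [14, Example 19.8].

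*Bounded times.* Put $a=\Theta(\varepsilon)$, so that $a\le\theta^{(t)}\le1-a$. Fix $S>1$ and $\eta,\delta>0$. Choose a smooth $\varphi\ge\theta_0$, equal to $1$ outside a compact subset of $O$, with $\int(\varphi-\theta_0)g\le\eta$. By parabolic regularity,
$$\Phi(s,x)=P_s\varphi(x)+\delta e^{ks}(1+|x|^2)$$
is smooth on $[0,\infty)\times\mathbb R^d$. By (G), we can fix $k$, independently of $\delta$, so that $\partial_s\Phi\ge\mathcal G\Phi+\delta$.

Let $\chi$ be smooth and nondecreasing, equal to the identity up to $1-a/2$, and equal to a constant less than $1$ on $[1,\infty)$. Lemma 3.2 applies to $\Theta^{-1}(\chi(\Phi))$ and $D=\{|x|\le\delta^{-1/2}\}$. We claim that, for large $n$,
$$\theta^{(t)}(X_i)\le\Phi(th^2,X_i)\qquad\text{for all }i\text{ and all }th^2\le S.\tag{4}$$

For $t=0$ this follows from (I). Suppose it holds at $t$. Since $\theta^{(t)}\le1-a$, it also holds with $\chi(\Phi)$ in place of $\Phi$. If $\Phi((t+1)h^2,X_i)\ge1-a$, there is nothing to prove at $X_i$. Otherwise $X_i\in D$, and for small $h$ we have $\chi(\Phi)=\Phi$ near $(th^2,X_i)$. Order preservation and Lemma 3.2 then give
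$$\theta^{(t+1)}(X_i)\le(\Phi+h^2\mathcal G\Phi)(th^2,X_i)+o(h^2)\le\Phi((t+1)h^2,X_i).$$
This proves (4).

With $s=th^2\le S$, it follows that at the observations
$$(\theta^{(t)}-P_s\theta_0)_+\le P_s(\varphi-\theta_0)+\min\{1,\delta e^{kS}(1+|x|^2)\}.$$
Average over the observations, let $n\to\infty$, and then let $\delta,\eta\to0$. Exchanging the clusters handles the negative part. The theorem is thus proved for $th^2\le S$.

*Large times.* Let $\bar\theta=\int\theta_0g$ and $\bar w=\Theta^{-1}(\bar\theta)$. By Lemma 2.1, the sample average of
$$\bar w\log\frac{\bar w}{w^{(t)}}+(1-\bar w)\log\frac{1-\bar w}{1-w^{(t)}}$$
does not increase with $t$. On $[\varepsilon,1-\varepsilon]$ this expression is comparable to $(\theta^{(t)}-\bar\theta)^2$. Applying the first part at $t=\lfloor S/h^2\rfloor$ gives
$$\limsup_n\sup_{th^2\ge S}\frac1n\sum_i(\theta^{(t)}(X_i)-\bar\theta)^2\le C_\varepsilon\sup_{s\ge S-1}\int(P_s\theta_0-\bar\theta)^2g.$$
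By the uniform strong law, the same bound holds with $P_{th^2}\theta_0$ in place of $\theta^{(t)}$. The right side tends to zero as $S\to\infty$. ∎

From now on the algorithm starts from a set $A$, and $u_s(x)=\mathbb P_x(\xi_s\in A)$. Then $P_s\theta_0-\frac12=(1-2a)(u_s-\frac12)$. Markov's inequality gives the following consequence.

**Corollary 3.3.** *Suppose $u_s\ge\frac12+\delta$ on a Borel set $U$ for all $s\in J\subset[0,\infty)$, where $\delta>0$. Then all but $o(n)$ of the observations in $U$ are assigned to cluster 1, uniformly over $th^2\in J$. The symmetric statement holds for cluster 2.*

The next lemma controls all times after the diffusion has entered one of the clusters.

**Lemma 3.4.** *There is a continuous function $\gamma:[0,\infty)\to[0,1]$, tending to zero at infinity, such that*
$$\lambda_1\lambda_2(1-\gamma(s))\le B+s\int|\nabla w^*|^2g\tag{5}$$
*and the following holds. If $F\in[0,1]$ and the law of $\xi_{s_1}$, started from $x$, is within $\delta$ of $Ff_1+(1-F)f_2$ in total variation, then for every $s\ge0$*
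$$-\delta-C\int_{A^c}f_1\le u_{s_1+s}(x)-\{\gamma(s)F+(1-\gamma(s))\lambda_1\}\le\delta+C\int_Af_2,$$
*with $C=1/\min_j\lambda_j$.*

*Proof.* Define $\gamma$ by $\int w^*(P_sw^*)g=\lambda_1^2+\lambda_1\lambda_2\gamma(s)$. Under $g$, the function $w^*$ has mean $\lambda_1$ and variance $\lambda_1\lambda_2-\int w^*(1-w^*)g$, and the last integral is at most $B$. The stated properties of $\gamma$ follow from the spectral theorem and ergodicity.

Since $f_1=w^*g/\lambda_1$ and $f_2=(1-w^*)g/\lambda_2$,
$$\int\{Ff_1+(1-F)f_2\}P_sw^*=\gamma(s)F+(1-\gamma(s))\lambda_1.$$
Now use the Markov property, the inequalities
$$-w^*\mathbf 1_{A^c}\le\mathbf 1_A-w^*\le(1-w^*)\mathbf 1_A,\qquad Ff_1+(1-F)f_2\le Cg,$$
and the invariance of $g$. ∎

## 4 Distant clusters

Call a density *of Gaussian type* if it is a translate of $\exp\{-\frac12x'\Sigma^{-1}x+b(x)\}$, where $\Sigma$ is positive definite and $b$ is smooth and bounded together with its first two derivatives. This includes all nondegenerate normal densities. It also includes normal marginals joined by any copula density that is smooth and positive on the closed cube, such as the FGM copulas used in [1].

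Fix the proportions, two such shapes, and points $\mu_1\ne\mu_2$. For a large parameter $L$, let
$$f_j(x)=\exp\{-L^2V_j(x/L)+b_j(x-L\mu_j)\},\qquad V_j(y)=\tfrac12(y-\mu_j)'\Sigma_j^{-1}(y-\mu_j).\tag{6}$$
The strictly convex function $\max(V_1,V_2)$ has a unique minimizer $z$, and $V_1(z)=V_2(z)=V_*>0$. The two gradients at $z$ are nonzero and point in opposite directions. Hence there are unique $\alpha\in(0,1)$ and $\nu\ne0$ with
$$\nabla V_1(z)=-\alpha\nu,\qquad\nabla V_2(z)=(1-\alpha)\nu.$$
Cluster 1 is the steeper one when $\alpha>1/2$. Define the distribution function
$$F_\alpha(r)=\frac{\sin\pi\alpha}{\pi}\int_{-\infty}^r\frac{e^{(1-\alpha)v}}{1+e^v}\,dv,$$
let $\tau$ be its median, and put
$$R(\alpha)=(1-\alpha)e^{\alpha\tau}+\alpha e^{-(1-\alpha)\tau}.$$

**Theorem 4.1.** *In model (6), let the algorithm start from $A=A_L$. Suppose that, for a fixed $\eta>0$, the set $A$ contains the ball of radius $\eta L$ around $L\mu_1$ and is disjoint from the ball of that radius around $L\mu_2$.*

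*(a) There is a constant $s_0$ such that, for every $0<V<V_*$,*
$$\limsup_{n\to\infty}\ \sup_{s_0\le th^2\le e^{VL^2}}\Big|\frac{E_n(t,h)}B-R(\alpha)\Big|=o(1)\qquad(L\to\infty).$$

*(b) If also $\alpha>1/2$, $\lambda_1>1/2$ and $A\supset\{x:V_1(x/L)\le V_*+\eta\}$, then*
$$E^*=(R(\alpha)+o(1))B.$$

*(c) We have $1\le R(\alpha)<2$, with $R(\alpha)=1$ only at $\alpha=1/2$. Moreover, $R(\alpha)\to2$ as $\alpha\to1$.*

**Remark 3.** Take $\Sigma_j=\sigma_j^2I$ with $\sigma_1<\sigma_2$, so that $\alpha=\sigma_2/(\sigma_1+\sigma_2)$. The nearest-centre partition satisfies all the conditions on $A$, and its error is $B^{1/(4\alpha^2)+o(1)}$. The algorithm repairs this exponent, but for $\lambda_1>1/2$ it cannot remove the factor $R(\alpha)$. That factor is about $1.18$ for $\sigma_2=2\sigma_1$ and $1.77$ for $\sigma_2=9\sigma_1$.

**Remark 4.** A linear change of coordinates preserves the hypotheses, $\alpha$ and $B$. The theorem therefore holds, with the same constant, for bandwidth matrices $h^2H_0$ with any fixed positive definite $H_0$.

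The proof combines two lemmas. Put $\ell=\log(p_1/p_2)$ and
$$D_L=\{x:\min_jV_j(x/L)\le V_*+1/L\},\qquad B(r)=\int_{\ell\le r}p_1+\int_{\ell>r}p_2,$$
so that $B(0)=B$. The first lemma is an exponential tilting calculation in the manner of [15].

**Lemma 4.2.** *For fixed $r$ and $\delta\in(0,1)$, as $L\to\infty$,*
$$\frac{B(r)}B\to(1-\alpha)e^{\alpha r}+\alpha e^{-(1-\alpha)r},\qquad\int_{|\ell-\tau|\le\delta}g\le(C\delta+o(1))B.$$
*Also $B\to0$, $\int_{D_L^c}g=o(B)$ and $\int|\nabla w^*|^2g\le CL^2e^{-L^2V_*}$.*

*Proof.* Let $q=p_1^{1-\alpha}p_2^\alpha$, so that $p_1=qe^{\alpha\ell}$ and $p_2=qe^{-(1-\alpha)\ell}$. With $M=(1-\alpha)\Sigma_1^{-1}+\alpha\Sigma_2^{-1}$,
$$q(Lz+v)=e^{-L^2V_*}e^{-v'Mv/2+\rho_L(v)},$$
$$\ell(Lz+v)=L\nu\cdot v+\tfrac12v'(\Sigma_2^{-1}-\Sigma_1^{-1})v+\tilde\rho_L(v).$$
Here $\rho_L$ and $\tilde\rho_L$ are bounded and Lipschitz, uniformly in $L$.

Let $m$ be bounded and integrable on $\mathbb R$. The region $|v|>\log L$ contributes $o(L^{-1}e^{-L^2V_*})$ to $\int q\,m(\ell)$. In the remaining region, the derivative of $\ell$ in the direction $\nu/|\nu|$ is $L|\nu|(1+o(1))$. We may therefore use as coordinates $\ell$ and the projection $v_\perp$ of $v$ on $\nu^\perp$. For fixed values of these coordinates, $v-v_\perp\to0$. Dominated convergence gives
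$$\int q\,m(\ell)=L^{-1}e^{-L^2V_*}\Big(c_L\int m+o(1)\Big),\qquad c_L=\frac1{|\nu|}\int_{\nu^\perp}e^{-v'Mv/2+\rho_L(v)}dv.$$
The numbers $c_L$ lie between two positive constants.

Take $m(v)=e^{\alpha v}\mathbf 1_{v\le r}+e^{-(1-\alpha)v}\mathbf 1_{v>r}$. This gives the first claim and $B\asymp L^{-1}e^{-L^2V_*}$. Taking $m(v)=(e^{\alpha v}+e^{-(1-\alpha)v})\mathbf 1_{|v-\tau|\le\delta}$ gives the second.

A Gaussian tail bound gives $\int_{D_L^c}g\le CL^de^{-L^2V_*-L}=o(B)$. Finally,
$$|\nabla w^*|^2g\le\min(p_1,p_2)|\nabla\ell|^2\le q|\nabla\ell|^2,$$
and $|\nabla\ell(Lz+v)|\le C(L+|v|)$. ∎

Let $\mathcal G_j=\Delta+\nabla\log f_j\cdot\nabla$, and call the corresponding process the $f_j$-diffusion. The drifts are related by
$$\nabla\log g=\nabla\log f_1-\frac{\nabla\ell}{1+e^\ell}=\nabla\log f_2+\frac{\nabla\ell}{1+e^{-\ell}}.\tag{7}$$
We use two standard facts.

**(D1)** For a fixed density $f$ of Gaussian type, the law at time $s$ of the $f$-diffusion started from $x$ is within $C(1+|x|^2)e^{-cs}$ of $f$ in total variation. This is [12, Theorem 2.2] with Lyapunov function $1+|x|^2$.

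**(D2)** Suppose two diffusions have noise $\sqrt2\,dW$, the same starting point, and drifts differing by at most $\beta$ on a region. Their path laws on $[0,S]$ differ in total variation by at most $\beta\sqrt S$ plus the probability that the second leaves the region by time $S$. This follows from Girsanov's theorem and Pinsker's inequality for the stopped paths.

The next lemma finds the probability that $\xi$ falls into each cluster. Reduction to one dimension at a saddle is classical in metastability [16]. Here the limiting potential $\min(V_1,V_2)$ has a crease at the saddle, and $\ell$ is the convenient coordinate.

**Lemma 4.3.** *Write $F=F_\alpha(\ell(x))$. As $L\to\infty$, the following hold uniformly in $x\in D_L$.*

*(i) The law of $\xi_L$ is within $o(1)$ of $Ff_1+(1-F)f_2$ in total variation.*

*(ii) For a suitable $s_0$, we have $u_s(x)=F+o(1)$ uniformly for $s_0\le s\le L$.*

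*(iii) If $A$ satisfies the inclusion in Theorem 4.1(b), then $u_s(x)\ge F-o(1)$ uniformly for $0\le s\le L$.*

*Proof.* By compactness, it suffices to consider starting points $x_L$ with $x_L/L\to y$ and $\min_jV_j(y)\le V_*$. From (6),
$$\nabla\ell=L\nabla(V_2-V_1)(x/L)+O(1),\quad\Delta\ell=O(1),\quad\nabla\log f_1=-L\nabla V_1(x/L)+O(1).$$
Given a small $\delta>0$, there is thus a ball $N$ around $z$ such that, for large $L$ and $x\in LN$, we have $|\nabla\ell|\asymp L$ and
$$\mathcal G[\psi(\ell)]=|\nabla\ell|^2\Big\{\psi''(\ell)+\Big(\alpha-\frac1{1+e^\ell}+\zeta(x)\Big)\psi'(\ell)\Big\},\qquad|\zeta|\le\delta.\tag{8}$$
For $\mathcal G_1$ the same formula holds without the term $1/(1+e^\ell)$.

*Step 1: descent into a cluster.* Suppose $V_1(y)\le V_*$ and $\ell(x_L)\ge L$. Let $Y$ be the $f_1$-diffusion from $x_L$, and put
$$y_s=\mu_1+e^{-s\Sigma_1^{-1}}(y-\mu_1).$$
By variation of constants, $Y_s-Ly_s$ is the sum of an $o(L)$ term, a bounded term, and an Ornstein–Uhlenbeck process started at zero. Hence $\sup_{s\le L}|Y_s/L-y_s|\to0$ in probability.

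We have $V_1(y_s)<V_*$ for $s>0$, and $V_2>V_1$ on $\{V_1\le V_*\}\setminus\{z\}$. So for each fixed $s_1>0$, with probability tending to one, $\ell(Y_s)\ge cL^2$ on $[s_1,L]$. If $y\ne z$, we may take $s_1=0$.

If $y=z$, choose $s_1$ so small that $y_s$ stays in the interior of $N$ on $[0,s_1]$. For $\delta<\alpha/2$, the process $e^{-\alpha\ell(Y_s)/2}$ is a supermartingale until $Y$ leaves $LN$. The probability that $\ell(Y_s)$ falls to $L/2$ before then is at most $e^{-\alpha L/4}$.

In both cases, with probability tending to one, $Y$ stays in $\{\ell>L/2,\ |x|<CL\}$ until time $L$. There its drift differs from that of $\xi$ by at most $CLe^{-L/2}$, by (7). It follows from (D2) that $\xi_s/L$ also tracks $y_s$ on $[0,L]$. By (D1), applied to $Y-L\mu_1$, the law of $\xi_s$ is within $o(1)$ of $f_1$ for $L/2\le s\le L$.

The symmetric statement holds for cluster 2. If $y\ne z$, one of these two statements applies at once, with $F\to1$ or $F\to0$ respectively.

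*Step 2: leaving the saddle.* Suppose $y=z$. Let $T$ be the first time that $|\ell(\xi_s)|\ge L$ or $\xi_s\notin LN$. Let $r_*$ be the zero of the increasing function $\alpha-1/(1+e^r)$, and put $\psi(r)=\log\cosh(r-r_*)$. For small $\delta$, the expression in braces in (8) is bounded below by a positive constant. Dynkin's formula gives $\mathbb ET=O(1/L)$.

The drift is $O(L)$ in $LN$, so $\sup_{s\le T}|\xi_s/L-z|\to0$ in probability. In particular, $|\ell(\xi_T)|\ge L$ with probability tending to one.

For $\beta\in(0,1)$ we have $F_\beta''(r)/F_\beta'(r)=-\beta+1/(1+e^r)$. By (8), up to time $T$ the process $F_{\alpha-\delta}(\ell(\xi_s))$ is a submartingale and $F_{\alpha+\delta}(\ell(\xi_s))$ is a supermartingale. Therefore
$$F_{\alpha-\delta}(\ell(x_L))-o(1)\le\mathbb P(\ell(\xi_T)\ge L)\le F_{\alpha+\delta}(\ell(x_L))+o(1).$$
As $\delta\to0$, both $F_{\alpha\pm\delta}$ tend uniformly to $F_\alpha$. The probability in the middle is thus $F+o(1)$.

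*Step 3: conclusion.* Apply Step 1 at time $T$, using the strong Markov property. This proves (i). For (ii), choose $s_0>1$ so that, for $j=1,2$, every limiting path from $\{V_j\le V_*\}$ is within $\eta/2$ of $\mu_j$ after time $s_0-1$. For (iii), note that a limiting path into cluster 1 stays in $\{V_1\le V_*\}$. ∎

*Proof of Theorem 4.1.* We begin with (c). Reflection $r\mapsto-r$ shows that $R(\alpha)=R(1-\alpha)$, and that $\tau=0$ when $\alpha=1/2$. Let $\alpha>1/2$ and $\bar\alpha=1-\alpha$. Since $F_\alpha'(-r)>F_\alpha'(r)$ for $r>0$, we have $\tau<0$. Strict convexity of the exponential then gives $R(\alpha)>1$. Furthermore,
$$\frac{\sin\pi\bar\alpha}{\pi\bar\alpha}\,\frac{e^{\bar\alpha r}}{1+e^r}\le F_\alpha(r)<e^{\bar\alpha r}.$$
The upper bound gives $e^{-\bar\alpha\tau}<2$, so $R(\alpha)<2$. As $\bar\alpha\to0$, the lower bound first gives $\tau\to-\infty$ and then $e^{-\bar\alpha\tau}\to2$. This proves (c).

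For (a), Lemma 4.2 and (5) show that $\gamma(s)\to1$ uniformly for $s\le e^{VL^2}$. Also $\int_{A^c}f_1+\int_Af_2\to0$. Lemmas 4.3 and 3.4 therefore give $u_s=F_\alpha(\ell)+o(1)$ on $D_L$, uniformly for $s_0\le s\le e^{VL^2}$.

Fix $\delta\in(0,1)$. For large $L$, Corollary 3.3 applies to
$$U_1=D_L\cap\{\ell>\tau+\delta\},\qquad U_2=D_L\cap\{\ell<\tau-\delta\}.$$
Over this range of times,
$$\limsup_n\sup|E_n(t,h)-B(\tau)|\le\int_{(U_1\cup U_2)^c}g\le(C\delta+o(1))B.$$
Since $B(\tau)/B\to R(\alpha)$ and $\delta$ is arbitrary, (a) follows.

For (b), Lemma 4.3(iii) covers $s\le L$ and Lemma 3.4 covers $s\ge L$. Together they give
$$\inf_{s\ge0}u_s\ge\min\{F_\alpha(\ell),\lambda_1\}-o(1)\qquad\text{on }D_L.$$
Take $\delta<|\tau|$. Because $\lambda_1>1/2$, all but $o(n)$ observations in $U_1$ are assigned to cluster 1 at every iteration. Every other observation contributes at least $\min(w^*,1-w^*)$ to the sum defining $E_n$. Consequently
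$$E^*\ge B+\int_{U_1\cap\{\ell\le0\}}(p_2-p_1)\ge B(\tau+\delta)-o(B).$$
Let $L\to\infty$ and then $\delta\to0$. The matching upper bound is (a). ∎

**Remark 5.** The condition on $\lambda_1$ in (b) cannot be dropped. If $\lambda_1<1/2<\alpha$, then $F_\alpha(0)>1/2$, and for large $L$ some $s$ satisfies $\gamma(s)F_\alpha(0)+(1-\gamma(s))\lambda_1=1/2$. At time $L+s$, the argument for (a) gives an error of $(1+o(1))B$.

## 5 A concentrated cluster

In Section 4 the shapes of the clusters were fixed. We now show that the factor $2$ does not survive when their scales diverge.

**Theorem 5.1.** *Let $d\ge2$. Fix $\lambda_1\in(1/2,1)$ and a density $f_2$ of Gaussian type, and let $f_1$ be the $N(0,\sigma^2I)$ density. Put $\kappa=\log(1/\sigma)$, and let the algorithm start from a set $A=A_\sigma$ containing $\{|x|\le\kappa^{-2}\}$. As $\sigma\to0$, we have $B\to0$ and*
$$E^*\ge B^{1/2+o(1)}\quad(d=2),\qquad E^*\ge\big(2^{d/(d-2)}+o(1)\big)B\quad(d\ge3).$$
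*If also $\int_Af_2\to0$, both relations hold with equality.*

**Remark 6.** The centre of $f_2$ may be as far from the origin as we like. Any fixed half-space with the origin in its interior is an admissible start for the lower bounds.

Put $r_0=\sigma\sqrt{2d\kappa}$, $r_1=\sigma\kappa$ and $r_2=\kappa^{-2}$. Then
$$p_1(x)=\lambda_1(2\pi)^{-d/2}\exp\{d\kappa(1-|x|^2/r_0^2)\}.\tag{9}$$
For fixed $\delta\in(0,1)$, the function $p_1$ tends to infinity on $|x|\le(1-\delta)r_0$ and has mass $o(r_0^d)$ on $|x|\ge(1+\delta)r_0$. Hence
$$B\sim p_2(0)\operatorname{vol}\{|x|\le r_0\}.\tag{10}$$
Define
$$F(x)=\big(1-\kappa^{-1}\log_+(|x|/r_0)\big)_+\quad(d=2),\qquad F(x)=\min\{1,(r_0/|x|)^{d-2}\}\quad(d\ge3).$$

**Lemma 5.2.** *Uniformly in $|x|\le\kappa$ and $\sqrt\kappa\le s\le2\sqrt\kappa$, the law of $\xi_s$ is within $o(1)$ of $F(x)f_1+(1-F(x))f_2$ in total variation. Moreover, $u_s(x)\ge F(x)-o(1)$ uniformly in $|x|\le\kappa$ and $0\le s\le2\sqrt\kappa$.*

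*Proof. Step 1: $|x|\le r_0/2$.* Here $F=1$. With space measured in units of $\sigma$ and time in units of $\sigma^2$, the $f_1$-diffusion is a standard Ornstein–Uhlenbeck process. With probability tending to one it stays in $|x|<3r_0/4$ until time $\sigma^2\kappa$, when its law is within $o(1)$ of $f_1$. By (7) and (9), the drifts differ on this ball by at most $C\sigma^{7d/16-1}\sqrt\kappa$. So (D2) gives the same conclusions for $\xi$.

Started from the density $f_1$, the process $\xi_s$ has density $gP_sw^*/\lambda_1$. Let $\chi$ equal $1$ for $|x|\le r_1$, vanish for $|x|\ge r_2$, and be affine in $\log|x|$ in between. Then
$$\|\chi-w^*\|_{L^1(g)}\le\int\chi p_2+\int(1-\chi)p_1\to0,$$
$$\|P_s\chi-\chi\|^2_{L^2(g)}\le s\int|\nabla\chi|^2g\le Cs/\kappa.$$
As $P_s$ is a contraction on $L^1(g)$, the law of $\xi_s$ remains within $o(1)$ of $f_1$ up to time $2\sqrt\kappa$. Since $\int_Af_1\to1$, both claims follow.

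*Step 2: $r_2\le|x|\le\kappa$.* Here $F=o(1)$. Choose a compactly supported $\psi\ge0$, smooth away from the origin and equal to $\log(1/|x|)-C_0|x|$ near it. For large $C_0$ we have $\mathcal G_2\psi\le C$, because $d\ge2$ and $\nabla\log f_2$ is locally bounded. By Dynkin's formula, the $f_2$-diffusion reaches radius $r_1$ before time $2\sqrt\kappa$ with probability at most $C(\log\kappa+\sqrt\kappa)/\kappa$.

Outside that radius, (7) and (9) bound the difference of drifts by $e^{-\kappa^2/8}$. The claims follow from (D2) and (D1).

*Step 3: $r_0/2<|x|<r_2$.* Let $T$ be the exit time from this annulus, and regard $g_0=p_1+p_2(0)$ as a function of $r=|x|$. We have $|p_2(x)-p_2(0)|\le Cr$ and, by (9), $r^2\sigma^{-2}\min(1,p_1)\le C\kappa$. Differentiating $g/g_0=1+(p_2-p_2(0))/g_0$ therefore shows that, in the annulus,
$$\mathcal G[\psi(r)]=\frac{(r^{d-1}g_0\psi')'}{r^{d-1}g_0}+O(\kappa)\psi'.\tag{11}$$

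First take
$$\psi'(r)=\frac1{r^{d-1}g_0(r)}\int_{r_0}^r\rho^{d-1}g_0(\rho)\,d\rho.$$
The function $g_0$ is decreasing, and lies between two positive constants for $r\ge r_0$. Hence $|\psi'|\le Cr_2$, and (11) gives $\mathcal G\psi=1+o(1)$. Thus $\mathbb ET\le Cr_2^2\to0$.

Next take $\psi_\pm'(r)=e^{\pm C\kappa r}r^{1-d}/g_0(r)$. By (11), these give a submartingale and a supermartingale. Since $\kappa r_2\to0$, optional stopping yields
$$\mathbb P_x(|\xi_T|=r_2)=\frac{I(|x|)}{I(r_2)}+o(1),\qquad I(r)=\int_{r_0/2}^r\rho^{1-d}\,\frac{p_2(0)}{g_0(\rho)}\,d\rho.$$
The ratio $p_2(0)/g_0(\rho)$ lies in $(0,1)$. It tends uniformly to $0$ for $\rho\le(1-\delta)r_0$ and to $1$ for $\rho\ge(1+\delta)r_0$. Evaluating the integrals, and using $\log(r_2/r_0)\sim\kappa$, we find that the exit probability is $1-F(x)+o(1)$.

Up to time $T$ the path stays in $A$. Steps 1 and 2, which are equally valid from time $\sqrt\kappa-1$ on, now apply by the strong Markov property. ∎

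*Proof of Theorem 5.1.* Lemmas 5.2 and 3.4 give
$$\inf_{s\ge0}u_s(x)\ge\min\{F(x),\lambda_1\}-o(1)\qquad(|x|\le\kappa).$$
For a small fixed $\delta>0$, put
$$r_\pm=\sigma^{1/2\mp\delta}\quad(d=2),\qquad r_\pm=(2^{1/(d-2)}\pm\delta)r_0\quad(d\ge3).$$
On $|x|\le r_-$, the function $F$ exceeds $1/2$ by a fixed margin. Corollary 3.3 gives $E^*\ge\int_{|x|\le r_-}p_2$.

Suppose now that $\int_Af_2\to0$. Then $u_s=F+o(1)$ on $|x|\le\kappa$ for $\sqrt\kappa\le s\le2\sqrt\kappa$. On $|x|\ge r_+$, the function $F$ is below $1/2$ by a fixed margin. Therefore
$$E^*\le\int_{|x|\le r_+}p_2+\int_{|x|>r_-}p_1+\int_{|x|>\kappa}p_2.$$
The last two terms are $o(B)$. By (10), $\int_{|x|\le r_\pm}p_2\sim(r_\pm/r_0)^dB$, and $B=\sigma^{2+o(1)}$ when $d=2$. Letting $\sigma\to0$ and then $\delta\to0$ proves the theorem. ∎

**Remark 7.** In both lower bounds, the set that is always assigned to cluster 1 has $f_1$-mass tending to one. Exchanging the output labels therefore does not help.

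## 6 Conclusion

With two components and a common kernel, the algorithm of [1] is asymptotically a linear diffusion on the arcsine scale. For distant clusters of Gaussian type, this diffusion turns a rough partition into one whose error is below twice the Bayes error. A general guarantee of Bayes optimality is impossible, however. The factor $2$ is sharp for distant clusters, and for a concentrated cluster in the plane even the best stopping time can lose half of the exponent.

Three questions remain open here. With different kernels for the two components, constant weights need not be fixed points, and our bounds do not apply. With three or more components, the order preservation in Lemma 2.1 is lost. Finally, we have taken $n\to\infty$ first, so we have not determined the sample size at which these constants become visible.
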